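# Every Locally Lipschitz Multi-objective Program Is (h, φ)-differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $\mathbb R^n$ is $(h,\varphi)$-differentiable, in the sense of Ben-Tal and Avriel, if $\varphi\circ f\circ h^{-1}$ is differentiable, where $h$ and $\varphi$ are homeomorphisms. We ask which nonsmooth functions have this property for a suitable pair. We prove that any countable family of locally Lipschitz functions has it at every point, with a common $h$ and with $\varphi$ the identity. This follows from an $n$-dimensional form of a theorem of Zahorski: for every Lebesgue null set $N\subset\mathbb R^n$ there is an everywhere differentiable Lipschitz homeomorphism $H$ of $\mathbb R^n$ with $DH=0$ on $H^{-1}(N)$. Examples show that differentiability cannot be improved to class $C^1$, and that the Lipschitz condition cannot be replaced by any modulus of continuity $\varpi$ with $\varpi(t)/t\to\infty$ as $t\to0^+$.

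**Keywords:** multi-objective programming, $(h,\varphi)$-differentiability, Lipschitz functions, null sets, change of variables.

## 1 Introduction

The generalized algebraic operations of Ben-Tal [4] lead to a notion of derivative, described by Avriel [2], which depends on a homeomorphism $h$ of $\mathbb R^n$ and a homeomorphism $\varphi$ of $\mathbb R$. Xu and Liu [17] obtained Kuhn-Tucker conditions for this derivative. Yu [18] proved sufficiency and duality theorems for multi-objective programs whose data are all $(h,\varphi)$-differentiable for one pair, and showed by the example $\sqrt{|x-1|}$ that such data may be nonsmooth. In these works the pair is given in advance. It is natural to ask how large the class becomes when the pair may be chosen. In particular, does it contain every locally Lipschitz program?

For $n=1$ the answer is classical. Zahorski [19] constructed an increasing function whose derivative is infinite on a prescribed null $G_\delta$ set and finite elsewhere. The functions of one variable that become differentiable after a change of variable were studied by Bruckner and Goffman [5] and by Fleissner and Foran [9]. In several variables, Ohmoto and Shiota [15] made continuous semialgebraic maps $C^1$ by means of triangulations. We know of no result for general Lipschitz functions, even for $n=2$. The new difficulty is that the nondifferentiability set may be dense and may contain curves. A homeomorphism with zero derivative on the preimage of this set must pull all these curves back to nonrectifiable ones, and yet remain differentiable everywhere else.

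In the present paper we answer the question in every dimension. We show that a set $N\subset\mathbb R^n$ is null if and only if some everywhere differentiable Lipschitz homeomorphism $H$ satisfies $DH=0$ on $H^{-1}(N)$ (Theorem 6.1). It follows that every locally Lipschitz program is $(h,\mathrm{id})$-differentiable for some $h$ (Theorem 6.2), and we show that this is sharp in two respects (Theorem 6.3).

The closest results on null sets are the following. Alberti, Csörnyei and Preiss [1] described the structure of planar null sets. Gáspár [10] used proximal maps to send any compact null set in $\mathbb R^n$ into finitely many hyperplanes by a 1-Lipschitz map close to the identity. Those maps need not be injective or differentiable; our Lemma 3.1 is a smooth relative of this idea. In the negative direction, Kovalev [12] found, for $n\ge2$, a compact null set on which the averaged Jacobian of a quasiconformal map cannot blow up at every point. Hence our $H$ cannot in general be quasiconformal. We also use ideas of Bartoszyński [3] (Lemma 2.1), Rubio de Francia [16] (Lemma 3.2), Nash [14] and Kuiper [13] (Section 4), Katznelson and Stromberg [11] (Lemma 5.1) and Eggleston [7] (Lemma 5.2), and Alexander's trick (Lemma 5.3).

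Section 2 contains preliminaries. In Section 3 we compress a neighborhood of a null set in one direction, and in Section 4 we treat boundaries of cubes. Section 5 uses the compressed direction to compress the others, one at a time. The main results are proved in Section 6.

## 2 Preliminaries and Related Results

**Definition 2.1** ([2,18]) Let $h$ and $\varphi$ be homeomorphisms of $\mathbb R^n$ and $\mathbb R$ with $h(0)=0$ and $\varphi(0)=0$. A real function $f$ is *$(h,\varphi)$-differentiable* at $x$ if $\hat f=\varphi\circ f\circ h^{-1}$ is differentiable at $h(x)$. In that case $\nabla^*f(x)=h^{-1}(\nabla\hat f(h(x)))$.

Differentiable means Fréchet differentiable, and smooth means $C^\infty$. The letter $C\ge 1$ denotes constants depending only on $n$, and $B_R$ is the closed ball of radius $R$ about $0$. We write $|E|$ for Lebesgue measure, and often write $AB$ for $A\circ B$.

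For an open set $W$, the notation $\operatorname{Lip}(A;W)\le L$ means that $A$ is $L$-Lipschitz on each segment in $W$. This is a local property. We omit $W$ when $W=\mathbb R^n$. We shall use the following *gluing rule*. If $A,B$ are continuous on $W$ and agree outside an open set $G\subset W$, then
$$\operatorname{Lip}(B;W)\le L,\quad \operatorname{Lip}(A;G)\le L\quad\Longrightarrow\quad \operatorname{Lip}(A;W)\le L .$$
To see this, split a segment at its first and last points outside $G$.

**Definition 2.2** A *gauge* on an open set $U$ is a 1-Lipschitz function $e:\mathbb R^n\to[0,1]$, positive exactly on $U$, with $e\le\operatorname{dist}(\cdot,\mathbb R^n\setminus U)^2$. A homeomorphism $\psi$ of $\mathbb R^n$ is *$e$-small* if $|\psi(z)-z|\le e(z)$ for all $z$. We say that $\psi$ can be taken *small in $U$* if it can be taken $e$-small for any prescribed gauge on $U$, with the stated constants independent of $e$.

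Every positive continuous function on $U$ dominates a gauge. An $e$-small homeomorphism maps $U$ onto $U$, and it fixes and is differentiable at each point outside $U$. The composition of two $e/3$-small maps, and the inverse of an $e/2$-small map, are $e$-small. Thus finite compositions of maps that can be taken small in open subsets of $U$ can be taken small in $U$. We use this without further comment.

A *tiling* of $U$ is the family of maximal closed dyadic cubes $Q$ with $10\operatorname{diam}Q\le\min_Qe$, for some gauge $e$. These cubes cover $U$ and have disjoint interiors. On the concentric double $2Q$ we have $9\operatorname{diam}Q\le e\le23\operatorname{diam}Q$. Hence the cubes $2Q$ lie in $U$, form a locally finite family in $U$, and cover each point at most $C$ times.

**Lemma 2.1** For a null set $N$ there are compact sets $E_k$ with $|E_k|<\delta_k$ such that each point of $N$ lies in infinitely many $E_k$. Here $\delta_k>0$ may be prescribed as a function of $E_1,\dots,E_{k-2}$.

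**Proof:** Take closed cubes $Q_i$ of finite total measure covering each point of $N$ infinitely often. Choose $i_1<i_2<\cdots$ with $\sum_{i\ge i_k}|Q_i|<\delta_k$, and put $E_k=\bigcup_{i_k\le i<i_{k+1}}Q_i$. The sets $E_1,\dots,E_{k-2}$ are known before $i_k$ is chosen. ∎

**Lemma 2.2** Let $\Phi$ be a homeomorphism of $\mathbb R^n$, $G$ open, $N$ null and $0<\gamma<1$. There is a smooth diffeomorphism $\sigma$, small in $\Phi(G)$, such that $\operatorname{Lip}(\sigma-\mathrm{id})\le\gamma$ and $G\cap(\sigma\Phi)^{-1}(N)$ is null.

**Proof:** We may assume that $N$ is Borel. Take a smooth $\vartheta\ge0$, positive exactly on $\Phi(G)$, below the given gauge and with $|\nabla\vartheta|\le\gamma$. Put $\sigma=\mathrm{id}+\vartheta v$ with $v\in B_1$. For each $z\in G$, the set of $v$ with $\sigma\Phi(z)\in N$ is null. By Fubini's theorem, almost every $v$ works. ∎

We need one result on the Monge-Ampère equation.

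**Theorem 2.1** (Caffarelli, Nirenberg and Spruck [6, Theorem 7.1]) Let $B\subset\mathbb R^n$, $n\ge2$, be a closed ball and let $\Psi>0$ be smooth on $B\times\mathbb R^n$. Suppose that a smooth convex $\underline u$ vanishes on $\partial B$ and satisfies $\det D^2\underline u\ge\Psi(z,\nabla\underline u)$. Then $\det D^2u=\Psi(z,\nabla u)$ has a smooth convex solution on $B$ vanishing on $\partial B$.

## 3 Compressing One Direction

Matrix inequalities in this section include the assertion that the matrix is symmetric.

**Lemma 3.1** For $R\ge1$ and $0<\varepsilon\le1$ there is $\delta=\delta(R,\varepsilon)>0$ with the following property. For each compact $E\subset B_R$ with $|E|<\delta$ there is a smooth $w:B_{R+1}\to\mathbb R^n$ with
$$|w|\le\varepsilon,\qquad 0\le Dw\le I,\qquad \operatorname{div}w\ge\tfrac12\ \text{ on }E .$$

**Proof:** Let $\delta\le1$. Take a smooth compactly supported $\rho$ with $0\le\rho\le1$, $\rho=1$ on $E$ and $\int\rho<\delta$. If $n=1$, a primitive of $\rho$ works. If $n\ge2$, Theorem 2.1, with $\underline u=|z|^2-(R+3)^2$, gives a smooth convex solution of
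$$\det D^2u=\delta+\rho(z+\nabla u)\ \text{ in } B=B_{R+3},\qquad u=0\ \text{ on }\partial B .$$
The map $T=\mathrm{id}+\nabla u$ is injective, with Jacobian at least 1. Therefore
$$|\nabla u(B)|\le\int_B(\delta+\rho\circ T)\le\delta(|B|+1).$$
Put $m=-\min u$. Every vector of length less than $m/(2R+6)$ is a value of $\nabla u$, so $m\le\varepsilon$ if $\delta$ is small enough. By convexity, $|\nabla u|\le\varepsilon$ on $B_{R+2}$. Brouwer's theorem, applied to $z\mapsto\zeta-\nabla u(z)$ for $\zeta\in B_{R+1}$, gives $T(B_{R+2})\supset B_{R+1}$.

Set $w=\nabla u\circ T^{-1}=\mathrm{id}-T^{-1}$. Then $|w|\le\varepsilon$, and $Dw=I-(I+D^2u)^{-1}\circ T^{-1}$ lies between $0$ and $I$. On $T^{-1}(E)$ we have $\det D^2u\ge1$, so $D^2u$ has an eigenvalue at least 1 there. Hence $Dw$ has an eigenvalue at least $1/2$ on $E$. ∎

For $z\in B_R$ put
$$c_w(z)=\sup_{0<|z'-z|\le1}\frac{|w(z')-w(z)|}{|z'-z|}.$$
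This function is continuous when $w$ is smooth.

**Lemma 3.2** For $R\ge1$ and $0<\varepsilon\le1$ there is $\delta>0$ such that for each compact $E\subset B_R$ with $|E|<\delta$ there is a smooth $v:B_{R+1}\to\mathbb R^n$ with $|v|\le\varepsilon$, $0\le Dv\le2I$, $\operatorname{div}v\ge1/2$ on $E$, and
$$c_v\le4\operatorname{div}v+\varepsilon\quad\text{on }B_R. \tag{1}$$

**Proof:** Put $\tau=\varepsilon/4$. Let $w$ be as in Lemma 3.1 with $|w|\le\varepsilon'\le\tau/8$, and consider the compact set $E(w)=\{z\in B_R:c_w(z)\ge\tau\}$.

For $z\in E(w)$ there is $z'$ with $|w(z')-w(z)|>\tau t/2$, where $t=|z'-z|$. Necessarily $t\le1/2$. Since $w$ is 1-Lipschitz, it changes by at least $\tau t/4$ along each translate of $[z,z']$ by a perpendicular vector shorter than $\tau t/8$. As $\|Dw\|\le\operatorname{div}w$, the mean of $\operatorname{div}w$ over the ball of radius $2t$ about $z$ is at least $\tau^n/C$. The maximal inequality and the divergence theorem give
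$$|E(w)|\le C\tau^{-n}\int_{B_{R+1}}\operatorname{div}w\le C_R\tau^{-n}\varepsilon' ,$$
where $C_R$ depends only on $n$ and $R$.

Fix $l$ with $2^{-l}\le\varepsilon/2$. Choose $\varepsilon_l,\varepsilon_{l-1},\dots,\varepsilon_0\le\tau/8$, in this order, with $C_R\tau^{-n}\varepsilon_i<\delta(R,\varepsilon_{i+1})$, and take $\delta=\delta(R,\varepsilon_0)$. Lemma 3.1 gives $w_0$ for $E$, and then $w_{i+1}$ for $E(w_i)$, with $|w_i|\le\varepsilon_i$. On $B_R$ we have $c_{w_i}\le\tau+2\operatorname{div}w_{i+1}$ for $i<l$, and $c_{w_l}\le1$. Thus $v=\sum_{i=0}^l2^{-i}w_i$ has all the stated properties. ∎

**Theorem 3.1** Let $N$ be a null subset of an open set $U$, and let $\delta>0$. There are a bi-Lipschitz, everywhere differentiable homeomorphism $P$, small in $U$, and an open set $G$ with $P^{-1}(N)\subset G\subset U$, such that $\operatorname{Lip}P\le2$, $P$ is smooth on $G$, and
$$\min_{|\nu|=1}|DP(z)\nu|\le\delta\quad\text{for all }z\in G.$$

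**Proof:** Put $K=n/\delta$ and fix a gauge $e$ on $U$. Take smooth $\xi_k:\mathbb R^n\to[0,1]$, supported in compact subsets of $U\cap B_{R_k}$, such that at each point of $U$ we have $\xi_k=1$ for all large $k$. Take a smooth $\beta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

We construct fields $v_k$ recursively. Put
$$\mu_k=\sum_{j\le k}\xi_j\operatorname{div}v_j,\qquad \chi_k=\xi_k\,\beta(\mu_{k-2}),\qquad \mu_{-1}=\mu_0=0 .$$
Choose $\varepsilon_k\le1$ with $K\varepsilon_k(1+\operatorname{Lip}\chi_k)\le2^{-k-1}$ and $K\varepsilon_k\le2^{-k}e$ on the support of $\xi_k$. This choice involves only $v_1,\dots,v_{k-2}$. By Lemma 2.1 we can therefore take $E_k$ so small that Lemma 3.2, with $R_k$ and $\varepsilon_k$, gives a field $v_k$ for $E_k\cap B_{R_k}$.

Since $0\le\mu_k-\mu_{k-1}\le2n$, we have $\sum_k\chi_k\operatorname{div}v_k\le2+4n$. By (1), for $|z'-z|\le1$,
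$$|(\chi_kv_k)(z')-(\chi_kv_k)(z)|\le\big(4\chi_k(z)\operatorname{div}v_k(z)+\varepsilon_k(1+\operatorname{Lip}\chi_k)\big)|z'-z| .$$
The coefficients on the right have a uniformly bounded sum. Hence $v=\sum\chi_kv_k$ is Lipschitz and, by dominated convergence, may be differentiated term by term at every point. Thus $g=\mathrm{id}+Kv$ satisfies
$$\|Dg-(I+KM)\|\le\tfrac12,\qquad M=\sum_k\chi_kDv_k\ge0 .$$
So $g$ is strongly monotone with constant $1/2$. It is an $e$-small homeomorphism, and its inverse $P$ is 2-Lipschitz and everywhere differentiable.

The set $W=\{\sup_k\mu_k>2\}\subset U$ is open. It contains $N$, because $\mu_k\to\infty$ on $N$. On $W$ the series for $v$ is locally finite. Also $\operatorname{tr}M\ge1$ on $W$, since $\chi_k=\xi_k$ up to and including the first index with $\mu_k>1$. A unit eigenvector $\zeta$ for the largest eigenvalue of $M$ therefore satisfies $|Dg\,\zeta|\ge K/n=1/\delta$. Take $G=g(W)$. ∎

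## 4 Corrugations and Boundaries of Cubes

Let $0<\theta<1/2$, and let $\omega$ be a differentiable function with $|\omega|\le1/4$ and $|\omega'|\le1$. The *corrugation* is the planar map $(s,y)\mapsto(p,t)$ given by
$$t=y+\theta^{-1}\sin s,\qquad p=s+(1-\theta)\cos s\,\big(\sin s-2\theta\omega(t)\big). \tag{2}$$
For fixed $t$, the derivative of $p$ in $s$ equals $1+(1-\theta)(\cos2s+2\theta\omega(t)\sin s)$, which lies in $[\theta/2,2]$. So (2) is a homeomorphism. Regarding $p$ as a function of $(s,y)$, we find
$$\partial_sp=\theta+2(1-\theta)(1-\omega'(t))\cos^2s+2\theta(1-\theta)\omega(t)\sin s,$$
$$\partial_yp=-2\theta(1-\theta)\omega'(t)\cos s .$$
Consequently
$$|\partial_sp|\le4,\qquad|\partial_yp|\le2\theta,\qquad|\nabla p|\le3\theta\ \text{ wherever }\omega'(t)=1. \tag{3}$$

**Lemma 4.1** Let $n\ge2$, let $K$ be a compact subset of a hyperplane, and let $\gamma,d>0$. There is a smooth diffeomorphism $\Theta$ of $\mathbb R^n$, equal to the identity outside the $d$-neighborhood of $K$, with $|\Theta-\mathrm{id}|\le d$, $\|D\Theta\|\le C$, and $\|D\Theta\|<\gamma$ on $\Theta^{-1}(K)$.

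**Proof:** We first work in the plane. Take $\omega$ smooth, with $\omega(t)=t$ near 0. Take a smooth $\beta:\mathbb R\to[0,1]$, supported in some interval $(-R,R)$, with $\beta=1$ on $[-2/\theta,2/\theta]$ and $|\beta'|\le\theta/2$. For $\alpha\in[0,1]$ put
$$t=y+\alpha\theta^{-1}\beta(y)\sin s,\qquad p=s+\alpha(1-\theta)\beta(t)\cos s\,\big(\sin s-2\theta\omega(t)\big).$$
Then $1/2\le\partial_yt\le3/2$ and $|\partial_st|\le1/\theta$. In the variables $(s,t)$ we have $\theta/2\le\partial_sp\le2$ and $|\partial_tp|\le3\theta$. Thus $(s,y)\mapsto(p,t)$ is a diffeomorphism, equal to the identity for $|y|\ge R$, and $|\nabla p|\le8$.

Take a smooth $\zeta$ with $0<\zeta'\le2$, $\zeta(t)=\theta^2t$ on $[-R,R]$, and $\zeta(t)=t$ for $|t|\ge R'$, where $R'>R$ is large. The diffeomorphism $(p,\zeta(t))$ has derivative of norm at most 10, and its second component has gradient at most $2\theta$ for $|y|\le R$. First let $\alpha$ decrease to 0, and then deform $\zeta$ linearly to the identity. We obtain a smooth family of diffeomorphisms $A_\tau$, $0\le\tau\le1$, with $A_0=\mathrm{id}$ and $\|DA_\tau\|\le10$, where $A_1$ corresponds to $\alpha=1$. Each $A_\tau-\mathrm{id}$ is periodic in $s$ and vanishes for $|y|\ge R'$.

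When $\alpha=1$, the formulas coincide with (2) near $\{t=0\}$. By (3) and periodicity, there is $c\in(0,R')$ such that
$$\|DA_1\|\le6\theta\quad\text{on }A_1^{-1}(\{|y|\le c\}). \tag{4}$$

Now let $K\subset\{z_n=0\}$. For $i<n$, let $A^i_\tau$ act as $\rho_iA_\tau(\cdot/\rho_i)$ on $(z_i,z_n)$ and fix the other coordinates. Choose the scales so that $\rho_iR'\le\rho_{i+1}c$, and put $\Gamma_\tau=A^1_\tau\cdots A^{n-1}_\tau$.

Suppose that $\Gamma_1(z)$ has last coordinate 0. Since $A^i_1$ preserves $\{|z_n|\le\rho_iR'\}$, induction on $i$ shows that the output of the $i$-th factor satisfies $|z_n|\le\rho_ic$. By (4), the derivative of that factor is within $6\theta$ of the projection annihilating the coordinates $i$ and $n$. These projections have product zero, so $\|D\Gamma_1(z)\|\le C\theta$. Fix $\theta$ so that $C\theta<\gamma$.

Finally take a smooth $\chi:\mathbb R^n\to[0,1]$, equal to 1 near $K$ and supported in its $d$-neighborhood. Put $\Theta(z)=\rho\,\Gamma_{\chi(z)}(z/\rho)$. By periodicity, $\Gamma_\tau-\mathrm{id}$, $\partial_\tau\Gamma_\tau$ and $(D\Gamma_\tau)^{-1}$ are bounded. Hence $\Theta-\mathrm{id}=O(\rho)$ and $D\Theta(z)=(D\Gamma_{\chi(z)})(z/\rho)+O(\rho)$. For small $\rho$, the map $\Theta$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism, and it has the required properties. ∎

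**Lemma 4.2** Let $n\ge2$ and $\gamma>0$, and let a tiling of $U$ be given. There are a homeomorphism $\Theta$, small in $U$ and smooth on $U$, and an open set $O\subset U$ containing the boundaries of all the cubes, such that
$$\operatorname{Lip}\Theta\le C,\qquad\operatorname{Lip}(\Theta;\Theta^{-1}(O))\le\gamma .$$

**Proof:** Fix a gauge $e$. Enumerate the faces of the cubes as $K_1,K_2,\dots$, where $K_i$ is a face of $Q_i$ and $Q_i$ has side $\ell_i$. Let $\Theta_i$ be given by Lemma 4.1 for $K_i$, $\gamma'$ and $d_i$. Choose $b_i\le d_i$ such that $\|D\Theta_i\|<\gamma'$ on the preimage of the $2b_i$-neighborhood of $K_i$. Choosing the $d_i$ successively, we can ensure that
$$\sum_{j\ge i}d_j<\min\{\ell_i/4,\ \min_{2Q_i}e\},\qquad\sum_{j>i}d_j<b_i .$$
The maps $\Theta_k\cdots\Theta_1$ converge uniformly to a map $\Theta$.

Call $i$ *active* for $z$ if $\Theta_{i-1}\cdots\Theta_1(z)$ is within distance $d_i$ of $K_i$. In that case $\Theta(z)\in2Q_i$. So at most $C$ indices are active for each $z$, and only finitely many are active near a given point of $U$. It follows that $\Theta$ is injective and smooth on $U$, with $\|D\Theta\|\le C$ there. Consideration of the first active index gives $|\Theta(z)-z|\le e(z)$. By invariance of domain and properness, $\Theta$ is a homeomorphism. The gluing rule gives $\operatorname{Lip}\Theta\le C$.

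Let $O$ be the union of the open $b_i$-neighborhoods of the $K_i$. If $\Theta(z)\in O$, one factor in the chain rule has norm below $\gamma'$. Thus $\|D\Theta(z)\|\le C\gamma'$, and we take $\gamma'=\gamma/C$. ∎

## 5 Compressing the Remaining Directions

We first choose a nonsmooth profile $\omega$ for (2).

**Lemma 5.1** There are a differentiable 1-periodic function $\omega$, with $|\omega|\le1/4$ and $|\omega'|\le1$, and a dense open 1-periodic set $\Omega\subset\mathbb R$ on which $\omega'=1$.

**Proof:** Let $(q_k)$ be dense in $[0,1]$ and put $a_k(t)=\operatorname{dist}(t,q_k+\mathbb Z)^{-1/2}$. Choose $c_k>0$ so that $a=\sum c_ka_k$ satisfies $\int_0^1a\le1/2$. The set $\Omega=\{a>1\}$ is open and dense.

The mean of $a_k$ over any interval with endpoint $t$ is at most $Ca_k(t)$. By dominated convergence, every $t$ with $a(t)<\infty$ is a Lebesgue point of $a$, and hence of $u=\min\{a,1\}$. The remaining points lie in $\Omega$, where $u=1$. So $u$ is everywhere the derivative of its integral.

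With $m=\int_0^1u\le1/2$, let $\omega$ be a primitive of $(u-m)/(1-m)$. It is periodic with oscillation at most $1/2$, so the additive constant can be chosen to give $|\omega|\le1/4$. ∎

We fix these $\omega$ and $\Omega$. From now on we write $z=(x,y)\in\mathbb R^r\times\mathbb R^{n-r}$.

**Lemma 5.2** Let $1\le r<n$ and let $N\subset\mathbb R^n$ be null. There are $v\in[0,1]^{n-r}$ and an increasing $C^1$ homeomorphism $\lambda$ of $\mathbb R$, with $\lambda'\le C$ and $|\lambda-\mathrm{id}|\le1$, such that, for $T=\lambda(\mathbb R\setminus\Omega)$, the set
$$Z=\{x:\ (x,y)\in N\ \text{for some }y\in v+T^{n-r}\}$$
is null in $\mathbb R^r$.

**Proof:** Take $E_k$ from Lemma 2.1 with $|E_k|<2^{-k}$. Choose $d_k>0$ such that the $nd_k$-neighborhood of $E_k$ also has measure below $2^{-k}$.

Let $I_1,I_2,\dots$ be the components of $\Omega$ modulo $\mathbb Z$. Fix, independently of $N$, continuous 1-periodic functions $\phi_j\ge0$, positive exactly on $I_j+\mathbb Z$, with $\int_0^1\phi_j=1$. Choose $c_j>0$ with
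$$\sum_jc_j=1,\qquad c_j\max\phi_j\le2^{-j}\ \ (j\ge2),\qquad\sum_{j>k}c_j\le d_k\ \ (k\ge1).$$
Let $\lambda(0)=0$ and $\lambda'=\sum c_j\phi_j$. Then $\lambda$ is strictly increasing, $\lambda(t+1)=\lambda(t)+1$, and $\lambda'\le C$.

For every $k$, the set $T_0=T\cap[0,1]$ is covered by $k+1$ intervals of length at most $d_k$. Hence the difference set $E_k-(\{0\}\times T_0^{n-r})$ has measure at most $(k+1)^n2^{-k}$. By the Borel-Cantelli lemma, $N-(\{0\}\times T_0^{n-r})$ is null. Since $T=T_0+\mathbb Z$, so is $N-(\{0\}\times T^{n-r})$. The section of the last set at height $v$ is $Z$, and it is null for almost every $v$. ∎

For $0\le r\le n$ and $0<\delta\le1$ put $S_{r,\delta}(x,y)=(x,\delta y)$. This map models a derivative for which $n-r$ directions have already been compressed.

**Definition 5.1** Property $\mathcal R(n,r)$ holds if for each $\eta\in(0,1)$ there is $\delta\in(0,1]$ such that the following is true. For each open $U\subset\mathbb R^n$ and each null $N\subset U$, there are a homeomorphism $\psi$, small in $U$, and an open set $V\subset U$ such that

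(a) $\psi^{-1}(N)\subset V$;

(b) $\psi$ is differentiable at every point outside $V$;

(c) $\operatorname{Lip}(S_{r,\delta}\psi)\le C$ and $\operatorname{Lip}(S_{r,\delta}\psi;V)\le\eta$.

It is essential that $C$ does not depend on $\eta$. For $r=n$ the map $S_{r,\delta}$ is the identity. In that case we may also require that

(d) $\psi^{-1}(N)$ is null.

Indeed, start with $\eta/2$ and replace $\psi$ by $\sigma\psi$, where $\sigma$ comes from Lemma 2.2 with $G=V$.

The next lemma is the central step. Except on a very thin family of horizontal planes, corrugations compress one more direction. On those planes, $N$ has a null projection to $\mathbb R^r$, which can be treated in lower dimension.

**Lemma 5.3** Let $1\le r<n$, assume $\mathcal R(r,r)$, and let $0<\theta<1/2$. There is $\Lambda=\Lambda(n,\theta)\ge1$ with the following property. Let $Q$ be a closed cube with sides parallel to the axes, $K\subset\operatorname{int}Q$ compact, $N$ null and $d>0$. Then there are open sets $W,G_1,G_2$, with $K\cup G_1\cup G_2\subset W\subset\operatorname{int}Q$, and a homeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside $\operatorname{int}Q$, with $|\Phi-\mathrm{id}|\le d$ and $\operatorname{Lip}\Phi\le\Lambda$. If $X$ denotes the first $r$ coordinates of $\Phi$, then

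(i) $\operatorname{Lip}(X;W)\le C$ and $\operatorname{Lip}(X;G_1)\le C\theta$;

(ii) $|X(z)-X(z')|\le C|S_{r-1,\theta}(z-z')|$ whenever $[z,z']\subset G_2$;

(iii) $W\cap\Phi^{-1}(N)\subset G_1\cup G_2$, and $\Phi$ is differentiable on $W\setminus G_1$.

**Proof:** It suffices to construct, for every $Q$ and $N$, such a map with $|\Phi-\mathrm{id}|\le\Lambda$ and $W=\{z:\operatorname{dist}(z,\mathbb R^n\setminus Q)>\Lambda\}$. We then apply this to large dilates of $Q$ and $N$ and scale back. Take $\lambda,v,T,Z$ from Lemma 5.2.

*Step 1: a map of $\mathbb R^r$.* For $k=0,\dots,r$, let $U_k$ be the union of the open unit cells of the grid $\mathbb Z^r+\frac k{r+1}(1,\dots,1)$. Each $x\in\mathbb R^r$ is at distance at least $1/(2r+2)$ from the complement of some $U_k$, since each coordinate rules out at most one $k$.

Put $Z_0=Z$. Apply $\mathcal R(r,r)$, with (d) and $\eta=\theta$, to $Z_k\cap U_k\subset U_k$. We obtain $g_k$ and $V_k$, where $g_k$ preserves each cell and moves points by less than $1/(2(r+1)^2)$. The set $Z_{k+1}=g_k^{-1}(Z_k)$ is again null, so we can continue. Put
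$$g=g_0\cdots g_r,\qquad V_g=\bigcup_{k=0}^r(g_{k+1}\cdots g_r)^{-1}(V_k).$$
Then $\operatorname{Lip}g\le C$, $\operatorname{Lip}(g;V_g)\le C\theta$, and $g$ is differentiable outside $V_g$.

Also $g^{-1}(Z)\subset V_g$. Indeed, let $g(x)\in Z$ and choose $k$ for $x$ as above. Then $g_k\cdots g_r(x)\in Z_k\cap U_k$, and so $g_{k+1}\cdots g_r(x)\in V_k$.

*Step 2: a map of $\mathbb R^n$.* Apply the corrugation (2) successively to the pairs of coordinates $(x_r,y_j)$, $j=1,\dots,n-r$. The result is an everywhere differentiable homeomorphism
$$z\mapsto(X_0(z),t(z)),\qquad X_0(z)=(x_1,\dots,x_{r-1},p(z)).$$
Let $p_j$ be the $r$-th coordinate after $j$ corrugations. By (3), $|\nabla p_j|\le4|\nabla p_{j-1}|+2\theta$, so $|\nabla p_j|\le C$. Moreover $|\nabla p_j|\le C\theta$ wherever $t_j\in\Omega$. Hence $|\nabla p|\le C$ everywhere, and $|\nabla p|\le C\theta$ on the open set
$$G_2^0=\{z:t_j(z)\in\Omega\text{ for some }j\}.$$
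Letting $\lambda$ act on each coordinate, define
$$\Phi_0(z)=\big(g(X_0(z)),\ v+\lambda(t(z))\big),\qquad G_1^0=X_0^{-1}(V_g).$$
If $\Phi_0(z)\in N$ and $z\notin G_2^0$, then $\lambda(t(z))\in T^{n-r}$. So $g(X_0(z))\in Z$, which gives $z\in G_1^0$. Thus (i)-(iii) hold for $\Phi_0$, $G_1^0$ and $G_2^0$, with $\mathbb R^n$ in place of $W$.

*Step 3: cutting off.* The map $\Phi_0$ is a composition of at most $C$ factors, whose Lipschitz constants and displacements are bounded in terms of $n$ and $\theta$. They are of two kinds.

A factor of the first kind replaces one coordinate $z_l$ by $z_l+u(z)$, which is strictly increasing in $z_l$. Put $b=\frac12\operatorname{dist}(\cdot,\mathbb R^n\setminus Q)$ and replace $u$ by the median of $-b,u,b$. The new coordinate is the median of three strictly increasing functions of $z_l$. So the modified factor is still a homeomorphism.

A factor of the second kind is $g_k\times\mathrm{id}$. Write $Q=Q'\times Q''$ and put $\tau(y)=\min\{1,\operatorname{dist}(y,\mathbb R^{n-r}\setminus Q'')\}$. For a cell of $U_k$ contained in $Q'$, with center $c$, let $u(x-c)$ equal $g_k(x)-x$ on that cell and zero elsewhere. For $x$ in this cell and $\tau(y)>0$, replace $g_k(x)$ by
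$$x+\tau(y)\,u\big((x-c)/\tau(y)\big).$$
Leave all other points fixed. This is a homeomorphism on each horizontal plane. It is $C$-Lipschitz in $(x,y)$, because $u$ is $C$-Lipschitz and supported in the unit cube centered at $0$.

Each modified factor is the identity outside $\operatorname{int}Q$. Its Lipschitz constant and displacement are at most some $\Lambda_0(n,\theta)$, and it agrees with the original factor at distance more than $\Lambda_0$ from $\mathbb R^n\setminus Q$. For a suitable $\Lambda(n,\theta)$, the composition $\Phi$ therefore has the required bounds and equals $\Phi_0$ on $W$. Take $G_i=G_i^0\cap W$. ∎

**Theorem 5.1** Property $\mathcal R(n,r)$ holds for all $n\ge1$ and $0\le r\le n$.

**Proof:** We use induction on $n$ and, for fixed $n$, on $r$. It is enough to obtain $C\eta$ in place of $\eta$ in (c). For $r=0$, take $\delta=\eta$, $\psi=\mathrm{id}$ and $V=U$. Property $\mathcal R(1,1)$ is contained in Theorem 3.1. Let $n\ge2$.

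*Case $1\le r<n$.* Let $\delta_1$ correspond to $\eta$ in $\mathcal R(n,r-1)$. Put $\theta=\eta\delta_1/2$, take $\Lambda$ from Lemma 5.3, and put $\delta=\theta/\Lambda$. These numbers do not depend on $U$ or $N$.

Take a tiling of $U$, and take $\Theta$ and $O$ from Lemma 4.2 with $\gamma=\delta$. In each cube $Q$ apply Lemma 5.3 with $K=Q\setminus O$ and sufficiently small $d$. The resulting maps combine into a $\Lambda$-Lipschitz homeomorphism $\Phi$, small in $U$. Let $W,G_1,G_2$ now denote the unions of the corresponding sets. Then $U=W\cup O$.

Take $\sigma$ from Lemma 2.2 for $\Phi$, $G_2$, $N$ and $\gamma=\delta$. Put $F=\sigma\Phi$ and $A=S_{r,\delta}F$. Since $F=\Phi$ outside $G_2$ and $\sigma$ is smooth, (iii) holds for $F$. The map $A-(X,0)$ is $2\theta$-Lipschitz, so (i) and (ii) hold with $A$ in place of $X$. As $\theta\le\delta_1$, we get
$$|A(z)-A(z')|\le C|S_{r-1,\delta_1}(z-z')|\quad\text{whenever }[z,z']\subset G_2. \tag{5}$$

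Apply $\mathcal R(n,r-1)$ to the null subset $G_2\cap F^{-1}(N)$ of $G_2$, obtaining $\psi_1$ and $V_1$. Note that $\operatorname{Lip}\psi_1\le C/\delta_1$. From (5), (i) and the gluing rule,
$$\operatorname{Lip}(A\psi_1;W)\le C,\qquad\operatorname{Lip}\big(A\psi_1;V_1\cup\psi_1^{-1}(G_1)\big)\le C\eta,\qquad\operatorname{Lip}(A\psi_1)\le C\Lambda/\delta_1 .$$
Define
$$\psi=F\psi_1\Theta,\qquad V=\Theta^{-1}\big(O\cup V_1\cup\psi_1^{-1}(G_1)\big).$$
On $\Theta^{-1}(O)$, the Lipschitz constant of $S_{r,\delta}\psi=A\psi_1\Theta$ is at most $C\Lambda\delta/\delta_1\le C\eta$. The other two estimates, together with $\operatorname{Lip}\Theta\le C$ and the gluing rule, now give (c).

Let $z\in U\setminus V$. Then $z_1=\Theta(z)\in W\setminus V_1$ and $z_2=\psi_1(z_1)\in W\setminus G_1$. So $\Theta$, $\psi_1$ and $F$ are differentiable at $z$, $z_1$ and $z_2$ respectively. If $F(z_2)$ belonged to $N$, then (iii) would give $z_2\in G_2$, and hence $z_1\in V_1$, a contradiction. This proves (a) and (b), since points outside $U$ are covered by smallness.

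*Case $r=n$.* Let $\delta$ correspond to $\eta$ in $\mathcal R(n,n-1)$, and take $P$ and $G$ from Theorem 3.1. Choose a tiling of $G$ so fine that $DP$ oscillates by at most $\delta$ on each cube. For each cube $Q$ there are orthonormal coordinates in which $|\partial_nP|\le2\delta$ on $Q$. In these coordinates,
$$|P(z)-P(z')|\le3|S_{n-1,\delta}(z-z')|\quad\text{for }z,z'\in Q .$$
In the same coordinates, apply $\mathcal R(n,n-1)$ to the null subset $P^{-1}(N)\cap\operatorname{int}Q$ of $\operatorname{int}Q$. The resulting maps combine into a homeomorphism $\psi_1$, small in $G$. Let $V_1$ be the union of the resulting open sets. Then $\operatorname{Lip}(P\psi_1;V_1)\le3\eta$, and $\operatorname{Lip}(P\psi_1)\le C$ by the gluing rule.

Take $\Theta$ and $O$ from Lemma 4.2 for this tiling, with $\gamma=\eta$. Put $\psi=P\psi_1\Theta$ and $V=\Theta^{-1}(O\cup V_1)$. Then (c) holds with $C\eta$.

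If $z\in G\setminus V$, then $\Theta(z)$ is an interior point of a cube and is not in $V_1$. So $\psi_1\Theta$ is differentiable at $z$, and $\psi_1\Theta(z)\notin P^{-1}(N)$. The same conclusions hold for $z\notin G$, by smallness in $G$. Since $P$ is everywhere differentiable, (a) and (b) follow. ∎

## 6 Main Results

**Theorem 6.1** A set $N\subset\mathbb R^n$ is null if and only if there is an everywhere differentiable homeomorphism $H$ of $\mathbb R^n$ with $DH=0$ on $H^{-1}(N)$. If $N$ is null and $\varepsilon>0$, then $H$ can be chosen with $\operatorname{Lip}H\le C(n)$ and $|H-\mathrm{id}|\le\varepsilon$.

**Proof:** Let $N$ be null. We construct Lipschitz homeomorphisms $H_k$, decreasing open sets $V_k$ and null sets $N_k\subset V_k$ such that

- $\operatorname{Lip}(H_k;V_k)\le2^{-k}$;
- $N_k$ contains $H_k^{-1}(N)$ and all points of nondifferentiability of $H_k$.

Start with $H_0=\mathrm{id}$, $V_0=\mathbb R^n$ and $N_0=N$. Apply $\mathcal R(n,n)$, with (d) and $\eta=1/2$, to $N_k\subset V_k$. We obtain $\psi_k$ and $V_{k+1}\subset V_k$, and may require that
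$$|\psi_k(z)-z|\le\varepsilon\,2^{-k-1}\min\{1,\operatorname{dist}(z,\mathbb R^n\setminus V_k)^2\}. \tag{6}$$
Put $H_{k+1}=H_k\psi_k$. Let $N_{k+1}$ be the union of $\psi_k^{-1}(N_k)$ and the nondifferentiability set of $\psi_k$. It is null by (d) and Rademacher's theorem, and it lies in $V_{k+1}$ by (a) and (b). Both requirements are preserved.

We have $H_{l+1}=H_l$ outside $V_l$, and $\operatorname{Lip}(H_{l+1};V_l)\le C2^{-l}$. Repeated use of the gluing rule gives, with the same $C$,
$$\operatorname{Lip}(H_l;V_k)\le C2^{-k}\quad\text{for all }l\ge k. \tag{7}$$
By (6), and by (7) with $k=0$, both $H_k$ and $H_k^{-1}$ converge uniformly. Their limits are mutually inverse. So $H=\lim H_k$ is a homeomorphism with $\operatorname{Lip}H\le C$ and $|H-\mathrm{id}|\le\varepsilon$.

If $z\in\bigcap_kV_k$, then (7) shows that $DH(z)=0$. Suppose that $z\notin V_k$ for some $k$. Then (6) gives
$$|H(z')-H_k(z')|\le C\varepsilon|z'-z|^2\quad\text{for all }z' .$$
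Since $z\notin N_k$, the map $H_k$ is differentiable at $z$, and hence so is $H$. Moreover $H(z)=H_k(z)\notin N$. Thus $H$ is everywhere differentiable, and $H^{-1}(N)\subset\bigcap_kV_k$.

The converse is standard. Fix $R\ge1$ and $\gamma>0$. Let $A_k$ be the set of $z\in B_R$ such that $|H(z')-H(z)|\le\gamma|z'-z|$ whenever $|z'-z|<1/k$. Covering $A_k$ by small cubes gives $|H(A_k)|\le C\gamma^nR^n$. The sets $A_k$ increase, and their union contains $B_R\cap\{DH=0\}$. Letting $\gamma\to0$ and then $R\to\infty$, we see that $H(\{DH=0\})$ is null. ∎

Call $f$ *calm* if $\limsup_{x'\to x}|f(x')-f(x)|/|x'-x|<\infty$ at every point $x$ of its domain. Locally Lipschitz functions are calm, and so are everywhere differentiable functions.

**Theorem 6.2** Let $f_1,f_2,\dots$ be finitely or countably many calm functions on an open set $X\subset\mathbb R^n$, and let $N_0\subset X$ be null. There is a homeomorphism $h$ of $\mathbb R^n$, with $h(0)=0$ and Lipschitz inverse, such that every $f_i$ is $(h,\mathrm{id})$-differentiable at every point of $X$, and $\nabla^*f_i=0$ on $N_0$.

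**Proof:** By Stepanov's theorem [8, 3.1.9], a calm function is differentiable almost everywhere. Let $N$ be the union of $N_0$ and the nondifferentiability sets of all the $f_i$, and take $H$ from Theorem 6.1.

If $H(z)\in X\setminus N$, then $f_i\circ H$ is differentiable at $z$ by the chain rule. If $H(z)\in N$, then calmness gives
$$|f_i(H(z'))-f_i(H(z))|=O(|H(z')-H(z)|)=o(|z'-z|).$$
So $f_i\circ H$ has gradient zero at $z$. Take $h=H^{-1}-H^{-1}(0)$. ∎

**Corollary 6.1** Consider the program of minimizing $(f_1(x),\dots,f_m(x))$ subject to $g_j(x)\le0$, $j=1,\dots,p$, on an open subset of $\mathbb R^n$. Its data are $(h,\varphi)$-differentiable everywhere for some common pair if and only if, for some common pair, all the functions $\hat f_i$ and $\hat g_j$ are calm. In particular, this holds whenever the data are locally Lipschitz.

**Proof:** Necessity is clear. For sufficiency, apply Theorem 6.2 to the $\hat f_i$ and $\hat g_j$, and compose the two changes of variables. ∎

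**Remark 6.1** For a locally Lipschitz program, the standing differentiability assumption of [18] can therefore always be met. With a suitable $h$, all the generalized gradients also vanish on any prescribed null set. At its points, the multiplier equation (18) of [18] holds with arbitrary multipliers. So if $h$ may be chosen freely, the force of the sufficiency theorems lies in their generalized convexity hypotheses.

We end by showing that the Lipschitz case of Theorem 6.2 is sharp.

**Theorem 6.3** Let $n\ge1$.

(a) There is a Lipschitz function $f$ on $\mathbb R^n$ such that $\hat f$ is not $C^1$ for any pair $(h,\varphi)$.

(b) Let $\varpi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varpi(t)/t\to\infty$ as $t\to0^+$. There is a continuous $f$ on $\mathbb R^n$, with $|f(x)-f(x')|\le\varpi(|x-x'|)$, which for no pair $(h,\varphi)$ is $(h,\varphi)$-differentiable everywhere.

**Proof:** In both cases we take $f(x)=w(x_1)$.

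(a) Let $w$ be a primitive of a function that takes each of the values $1$ and $-1$, and no others, on a set of positive measure in every interval. Then $w$ is monotone on no interval. So $f$, and hence $\hat f$, has a dense set of local extrema. If $\hat f$ were $C^1$, it would be constant, which it is not.

(b) Put $m_k=100^k$ and $w(t)=\sum_{k\ge1}m_k\rho_k\sin(t/\rho_k)$. Choose $\rho_k>0$ so that $m_{k+1}\rho_{k+1}\le m_k\rho_k/5$ and $\varpi(s)\ge2^km_ks$ for $s\le2\rho_k$. The $k$-th term has modulus of continuity at most $2^{-k}\varpi$, so $f$ has modulus at most $\varpi$.

Fix $t$ and $k$, and suppose that $\sin(t/\rho_k)\ge0$. On each side of $t$, within distance $2\pi\rho_k$, there is a point at which the $k$-th term is smaller by at least $m_k\rho_k$. The earlier terms change by at most $2\pi m_k\rho_k/99$, and the later ones by at most $m_k\rho_k/2$. So $w<w(t)$ at both points. If $\sin(t/\rho_k)<0$, we find in the same way a point on each side with $w>w(t)$. Hence there is no $t$ such that $w>w(t)$ throughout a one-sided neighborhood of $t$ and $w<w(t)$ throughout a neighborhood on the other side.

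Suppose that $\hat f$ is everywhere differentiable. It is not constant, so its gradient is nonzero at some point. Take a short segment through that point in the direction of the gradient, apply $h^{-1}$, and take the first coordinate. After reversing the parameter if necessary, we get a continuous $\kappa:[-1,1]\to\mathbb R$ with
$$w(\kappa(s))<w(\kappa(0))\ \text{ for }s<0,\qquad w(\kappa(s))>w(\kappa(0))\ \text{ for }s>0.$$
The sets $\kappa([-1,0))$ and $\kappa((0,1])$ are disjoint intervals, each having $\kappa(0)$ as an endpoint not belonging to it. They lie on opposite sides of $\kappa(0)$, contrary to the preceding paragraph. ∎
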